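\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\D}{\mathrm D}
\newcommand{\cS}{\mathcal S}
\newcommand{\G}{\mathcal G^\delta_\beta}
\newcommand{\one}{\mathbf 1}
\newcommand{\bA}{\mathbf A}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Neuron Counts and Neuron--Size--Depth Trade-offs\\
for ReLU$^k$ Networks on Gevrey Classes with Point Singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $H^1$ approximation by neural networks of weighted Gevrey functions with point singularities in Lipschitz polytopes $\D\subset\R^d$, $d\ge2$. For Gevrey order $\delta\ge1$, ReLU networks with $U$ neurons and $M$ nonzero parameters, $U\le M\le U^2$, attain the error $C\exp(-b(MU)^{1/(2+\delta d)})$. Up to the constants this is optimal for every pair $(U,M)$, even if ReLU$^2$ neurons are admitted. In terms of neurons, it raises the exponent $1/(1+\delta d)$ of Opschoor and Schwab to $3/(2+\delta d)$. If their activations, their size and their logarithmic depth are retained, the optimal exponent is $2/(1+\delta d)$. We also treat ReLU networks of prescribed depth, and find the correct rate at logarithmic depth for $\delta<1$.

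The main intermediate result is a ReLU network with $O(K\log^2K)$ neurons which computes the first $K$ powers of its input to accuracy $2^{-K}$, as numbers with only $O(K)$ binary places.
\end{abstract}

\section{Introduction}

Solutions of elliptic problems with corners or singular potentials are typically smooth away from finitely many points. The $hp$ finite element method approximates them at an exponential rate, and neural networks (NNs) inherit this rate by emulating $hp$ basis functions. Such an emulation spends at least one neuron on each degree of freedom. The present paper shows that far fewer neurons suffice, and determines how many are needed.

We write $L$ for the depth of a NN, $U$ for its number of hidden neurons, and $M$ for its size, i.e.\ the number of nonzero weights and biases. The target accuracy is $2^{-k}$.

\subsection{Previous Work}

\subsubsection{Exponential Expression Rates}

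ReLU emulations of univariate $hp$ spaces were constructed in \cite{OPS}. For weighted analytic functions in dimension $d=2,3$, including edge singularities, ReLU NNs of size $O(k^{2d+1})$ were obtained in \cite{MOPS}.

The closest earlier result is the main theorem of Opschoor and Schwab \cite{OS}, which rests on the $hp$ error bounds of \cite{FS}. For $d=2,3$ and weighted Gevrey functions of order $\delta\ge1$ with point singularities, it provides NNs with ReLU and ReLU$^2$ activations, $H^1$ error $O(2^{-k})$, and
\begin{equation}\label{eq:OS}
L=O(\log k),\qquad M=O(k^{1+\delta d}),\qquad U=O(k^{1+\delta d}).
\end{equation}
These NNs preserve homogeneous Dirichlet conditions. For analytic functions without singularities, we refer to \cite{OSZ} for rates in terms of size, and to \cite{LSW} for uniform rates in terms of width and depth.

\subsubsection{Bit Extraction and Capacity Bounds}

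A deep NN can read many bits from one parameter \cite{BMM}. For classes of finite smoothness this leads to rates beyond those of linear approximation \cite{Yar18,YZ,LSYZ,Nag}. The corresponding lower bounds count sign patterns of polynomials \cite{GJ,BMM,BHLM}.

In the constructions for finite smoothness, one evaluation reads a bounded number of Taylor coefficients. In the $hp$ setting, a single local polynomial has about $k^d$ coefficients with $k$ bits each. Reading them one bit per neuron takes $k^{d+1}$ neurons, which for $\delta=1$ is no better than \eqref{eq:OS}.

\subsection{Contributions}

The main results are Thm.~\ref{thm:upper} and the lower bounds in Thm.~\ref{thm:lower}. They hold in every dimension $d\ge2$. For $\delta\ge1$ and $L_0\le L\le U\le M\le U^2$, we construct ReLU NNs with $H^1$ error at most
\begin{equation}\label{eq:law}
C\exp\big(-b\min\{E,(ME)^{1/(2+\delta d)}\}\big),\qquad E:=L\log_2(1+U/L).
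\end{equation}
This is optimal up to $b$ and $C$ if the depth is unrestricted ($L=E=U$), and also if $L\le U^{1-\epsilon}$ for a fixed $\epsilon>0$. A second, simpler construction keeps the depth and size in \eqref{eq:OS} and takes the square root of the number of neurons. Both constructions preserve homogeneous Dirichlet conditions. Three special cases compare with \cite{OS} as follows, up to constant factors.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllll}
 & activations & depth & size & neurons\\\hline
\cite{OS} & ReLU, ReLU$^2$ & $\log k$ & $k^{1+\delta d}$ & $k^{1+\delta d}$\\
Thm.~\ref{thm:upper}(i) & ReLU, ReLU$^2$ & $\log k$ & $k^{1+\delta d}$ & $k^{(1+\delta d)/2}$\\
Thm.~\ref{thm:upper}(ii) & ReLU & $k/\log k$ & $k^{1+\delta d}$ & $k^{(1+\delta d)/2}$\\
Thm.~\ref{thm:upper}(ii) & ReLU & $k^{(2+\delta d)/3}$ & $k^{2(2+\delta d)/3}$ & $k^{(2+\delta d)/3}$
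\end{tabular}
\end{center}
For weighted analytic functions in a polygon, the rate $\exp(-bU^{1/3})$ thus becomes $\exp(-bU^{2/3})$ at logarithmic depth and $\exp(-bU^{3/4})$ at unrestricted depth. Both exponents are optimal. For $\delta<1$ we determine the optimal size and neuron count at logarithmic depth. This shows that the rate stated in \cite{OS} cannot hold for $\delta<1-1/d$, see Rem.~\ref{rem:small}.

Besides bit extraction, the proofs use several known ideas. We glue local polynomials by a partition of unity \cite{MB}, and write them as bilinear forms in the manner of Paterson and Stockmeyer \cite{PS}. Several bilinear forms are evaluated at once by Kronecker substitution (see e.g.\ \cite{DFS}), so that individual coefficients are never read. Interpolation by periodic families of hat functions follows \cite{Yar18}. Self-similar ReLU recursions for all monomials up to a given degree appear in \cite{Huy}.

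The ingredient which, to our knowledge, is new is Lem.~\ref{lem:powers}. It truncates such a recursion so that the computed powers have short binary expansions without being rounded. This makes Kronecker substitution available to ReLU NNs with no logarithmic loss.

\subsection{Layout}

Sect.~\ref{sec:reg} introduces the function classes and their piecewise polynomial approximations. Sect.~\ref{sec:nn} provides elementary NNs and reduces the problem to evaluating a table of polynomials. Such tables are emulated in Sect.~\ref{sec:tables}. The upper and lower bounds are proved in Sect.~\ref{sec:main}, and Sect.~\ref{sec:concl} discusses their limitations.

The letters $C,b$ denote positive constants which may change from line to line. These, and the constants in $O(\cdot)$ and $\simeq$, may depend on the domain, the function class and the approximated function. They never depend on $k$, $K$ or the NN budgets.

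\section{Gevrey Classes and Piecewise Polynomial Approximation}\label{sec:reg}

Let $\D\subset\R^d$, $d\ge2$, be a bounded, connected, open polytope with Lipschitz boundary, and let $\cS\subset\overline\D$ be finite and nonempty. After translation and scaling, $0\in\D$ and $\operatorname{diam}\D\le1$. Put $r(x)=\dist(x,\cS)$.

\subsection{Weighted Gevrey Classes}

Fix $\beta<-1$ and $\delta>0$. The class $\G$ consists of all $u\in H^1(\D)\cap C^\infty(\D\setminus\cS)$ such that, for some $A\ge1$,
\[
\|u\|_A:=\sup_{\alpha\in\N_0^d}A^{-|\alpha|}(|\alpha|!)^{-\delta}\,
\big\|r^{\max\{\beta+|\alpha|,0\}}\partial^\alpha u\big\|_{L^2(\D)}<\infty .
\]
In \cite{OS} each $c\in\cS$ has its own exponent $\beta_c<-1$. The class defined by those derivative bounds lies between our classes for $\beta=\min\beta_c$ and $\beta=\max\beta_c$, so our upper and lower bounds both apply to it. For $k\ge2$ we set
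\[
N_\delta(k):=k^{1+\delta d}\quad\text{if }\delta\ge1,\qquad
N_\delta(k):=(k/\log k)^d\quad\text{if }\delta<1 .
\]

\begin{lemma}\label{lem:reg}
Let $\|u\|_A\le1$. Then the following hold, with constants depending on $u$ only through $A$.
\begin{itemize}
\item[(a)] $|\partial^\alpha u|\le C^{|\alpha|+1}(|\alpha|!)^\delta\, r^{-d/2-\max\{\beta+|\alpha|,0\}}$ in $\D\setminus\cS$.
\item[(b)] $u\in W^{1,p}(\D)$ for some $p>2$.
\item[(c)] Let $\delta\ge1$, $q\ge2$, and let $P$ be the Taylor polynomial of $u$ of total degree $q-1$ at $x_0\in\D\setminus\cS$. If $x\in\D$ and $|x-x_0|\le b\,q^{1-\delta}r(x_0)$, then
\[
|(u-P)(x)|+|\nabla(u-P)(x)|\le C2^{-q}r(x_0)^{-1-d/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Each $x\in\D\setminus\cS$ is the vertex of a cone $\Gamma\subset\D$ of fixed aperture and height $b\,r(x)$, on which $r\ge r(x)/2$. The scaled Sobolev inequality gives
$|\partial^\alpha u(x)|\le C\sum_{m\le d}r(x)^{m-d/2}|\partial^\alpha u|_{H^m(\Gamma)}$.
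Now insert the bound $\|u\|_A\le1$.

(b) By increasing $\beta$ we may assume $\beta>-2$. By (a), the second derivatives are bounded by $Cr^{-d/2-\beta-2}$. Since $\beta<-1$, they lie in $L^{p_0}(\D)$ for some $p_0\in(2d/(d+2),2)$. Points are removable for Sobolev functions when $d\ge2$. Hence $u\in W^{2,p_0}(\D)$, which embeds in $W^{1,p}(\D)$ for some $p>2$.

(c) As $\D$ is Lipschitz, $x_0$ and $x$ are joined in $\D$ by a path of length $\ell\le C|x-x_0|$. For small $b$ we have $r\ge r(x_0)/2$ on this path. The derivatives of $u-P$ of order less than $q$ vanish at $x_0$, and those of order $q$ are bounded by (a). Repeated integration along the path bounds the derivatives of order $m\in\{0,1\}$ at $x$ by
\[
C^{q+1}(q!)^\delta r(x_0)^{-q-d/2}\frac{(\sqrt d\,\ell)^{q-m}}{(q-m)!}
\le C^{q}\,b^{\,q-m}q^{\delta}\,r(x_0)^{-m-d/2}.
\]
The claim follows for small $b$.
\end{proof}

\subsection{Approximation on a Geometric Covering}

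We use degree $q\simeq k$ for all $\delta\ge1$, and compensate for $\delta>1$ by subdividing each geometric layer.

Fix continuous, piecewise linear (CPwL) functions $\pi_c:\R^d\to[0,1]$, $c\in\cS$, with finitely many pieces, with sum $1$, and with $\pi_c=1$ near $c$. Let $J,n\in\N$. For $0\le j<J$, let $\chi_j$ be the hat function with support $[2^{-j-1},2^{-j+1}]$ and peak $\chi_j(2^{-j})=1$. Let $\chi_J$ equal $1$ on $[0,2^{-J}]$, vanish beyond $2^{1-J}$, and be linear in between. Write $\rho(s)=\max\{s,0\}$. For $j<J$ and $z\in\Z^d$ with $|z|_\infty\le2n$, put
\begin{gather*}
\xi=n2^j(x-c),\qquad y_i=(\xi_i-z_i+1)/4,\\
\varphi_c=\pi_c\,\chi_J(|x-c|_\infty),\qquad
\varphi_{c,j,z}=\pi_c\,\chi_j(|x-c|_\infty)\prod_{i=1}^d\rho(1-|\xi_i-z_i|).
\end{gather*}
These functions form a partition of unity on $\D$ with bounded overlap. On the support of $\varphi_{c,j,z}$ we have $y\in[0,1/2]^d$. If $u|_{\partial\D}=0$, we also use the cutoff
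\[
\zeta(x)=\min\{1,\rho(\dist_\infty(x,\partial\D)/\eta-1)\},\qquad 0<\eta\le1,
\]
where $\dist_\infty$ refers to the maximum norm. Otherwise we set $\zeta=1$ and $\eta=1$.

\begin{proposition}\label{prop:v}
Let $u\in\G$ and $k\ge2$. There are $\eta\ge2^{-Ck}$ and a function $v$ with $\|u-v\|_{H^1(\D)}\le C2^{-k}$ of the following form. If $\delta\ge1$, then
\begin{equation}\label{eq:v}
v=\zeta\sum_{c\in\cS}\Big(u_c\varphi_c+\sum_{j,z}\varphi_{c,j,z}\,P_{c,j,z}(y)\Big),
\end{equation}
where $J\simeq k$, $n\simeq k^{\delta-1}$, and the $P_{c,j,z}$ are polynomials of degree less than $q\simeq k$. Their coefficients and the numbers $u_c$ are bounded by $2^{Ck}$. If $\delta<1$, then $v=\zeta P$ with a polynomial $P$ of degree $O(k/\log k)$.
\end{proposition}

\begin{proof}
\textbf{Step 1.} If $u|_{\partial\D}=0$, then $u\in W^{1,p}_0(\D)$ by Lem.~\ref{lem:reg}(b). Hardy's inequality gives $u/\dist(\cdot,\partial\D)\in L^p(\D)$. H\"older's inequality on the boundary strip of width $O(\eta)$ then yields $\|(1-\zeta)u\|_{H^1}\le C\eta^{1/2-1/p}$. We choose $\eta^{1/2-1/p}=2^{-k}$. Since $|\nabla\zeta|\le C/\eta$, in either case it remains to find $v_0$ with $\|u-v_0\|_{H^1}\le C\eta2^{-k}$, and to put $v=\zeta v_0$.

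\textbf{Step 2.} Let $\delta\ge1$. Extend $u$ to $W^{1,p}(\R^d)$, and let $u_c$ be its mean over $\{|x-c|_\infty<2^{1-J}\}$. The inequalities of Poincar\'e and H\"older give $\|\varphi_c(u-u_c)\|_{H^1}\le C2^{-Jd(1/2-1/p)}$ and $|u_c|\le C2^{Jd/2}$.

Let $P_{c,j,z}$ be the Taylor polynomial of degree $q-1$, written in the variable $y$, at a point $x_0\in\D$ where $\varphi_{c,j,z}\ne0$. If there is no such point, let it be zero. The support of $\varphi_{c,j,z}$ has diameter at most $C2^{-j}/n$. On it, $r\simeq2^{-j}$ and $|\nabla\varphi_{c,j,z}|\le Cn2^j$. For $n=\lceil Cq^{\delta-1}\rceil$ with $C$ large, Lem.~\ref{lem:reg}(c) applies. The sum $v_0$ in \eqref{eq:v} therefore satisfies
\[
\|u-v_0\|_{H^1}\le C2^{-Jd(1/2-1/p)}+Cn2^{J(2+d/2)}2^{-q}.
\]
Choose first $J\simeq k$ and then $q\simeq k$ large enough.

By Lem.~\ref{lem:reg}(a), the Taylor coefficients with respect to $y$ are bounded by $C^{|\alpha|+1}(|\alpha|!)^{\delta-1}n^{-|\alpha|}2^{Jd/2}\le2^{Ck}$. Re-expansion about $y=0$ increases this bound by a factor of at most $q^d2^q$.

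\textbf{Step 3.} Let $\delta<1$. By Lem.~\ref{lem:reg}(a), $u$ is real analytic on the connected set $\D\setminus\cS$, and its Taylor coefficients at a fixed point are bounded by $C^{|\alpha|+1}(|\alpha|!)^{\delta-1}$. The series is thus entire and equals $u$. Truncation at degree $q$ has $W^{1,\infty}(\D)$ error at most $C^{q+1}(q!)^{\delta-1}$, so $q=O(k/\log k)$ suffices.
\end{proof}

\section{Neural Networks}\label{sec:nn}

\subsection{Definitions and Word Operations}

As in \cite{OS}, a NN of depth $L$ is a composition of $L$ affine maps, with componentwise activations after all but the last. There are no skip connections. In a \emph{ReLU NN} all activations are $\rho$. In a \emph{mixed NN} each is $\rho$ or $\rho^2$. We use the same symbol for a NN and the function it realizes.

If $U\ge1$, then $L\le U+1$ and $M\le CU^2$. After deleting neurons without outgoing weights, $U\le M$. Up to constants, the range $L\le U\le M\le U^2$ therefore covers all NNs.

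We let each subnetwork store every output $s$ as $(\rho(s),\rho(-s))$. Then depths, neuron counts and sizes add up along a chain of subnetworks, up to a factor independent of the length of the chain. Carrying a number across a layer costs $O(1)$, which is included in all counts below.

A fixed CPwL function with finitely many pieces is a ReLU NN \cite{ABMM}. So $\pi_c$, $\zeta$ and $|x-c|_\infty$ have bounded cost. One neuron provides the \emph{gate}
\[
ea=\rho(a+H(2e-1))-He,\qquad e\in\{0,1\},\quad |a|\le H .
\]
In mixed NNs, products are exact by polarization, because $s^2=\rho^2(s)+\rho^2(-s)$.

\begin{lemma}\label{lem:word}
Let $m,\omega\in\N$ and $H,\epsilon>0$. The following maps are realized by ReLU NNs with $O(\lceil m/\omega\rceil)$ layers, each having $O(2^\omega)$ neurons and nonzero parameters. The implied constants are absolute.
\begin{itemize}
\item[(a)] $(s,a)\mapsto(\lfloor s\rfloor,\lfloor s\rfloor a)$, for $|s|\le2^m$, $s-\lfloor s\rfloor\le1-\epsilon$ and $|a|\le H$.
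\item[(b)] $s\mapsto\Lambda(s):=\rho(1-\dist(s,4\Z))$, for $|s|\le2^m$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $B=2^\omega$. (a) After an integer shift, $s\ge0$. If $s<B^{l+1}$, the digit of $s$ at place $B^l$ is $\sum_{j=1}^{B-1}e_j$, where $e_j=\one[s\ge jB^l]$. The numbers $s-jB^l$ avoid $(-\epsilon,0)$. Outside this interval, $\one[t\ge0]=\rho(1+t/\epsilon)-\rho(t/\epsilon)$. Subtract $B^l\sum_je_j$ from $s$, add $B^l\sum_je_j$ and $B^l\sum_je_ja$ to two accumulators, and continue with $l-1$.

(b) The functions $\Delta_l=\dist(\cdot,4B^l\Z)$ satisfy $\Delta_l=\Delta_l\circ\Delta_{l+1}$. On $[-4B^{l+1},4B^{l+1}]$, the function $\Delta_l$ has $O(B)$ linear pieces. Compose $O(\lceil m/\omega\rceil)$ of them.
\end{proof}

We call a NN with these bounds a \emph{word operation} of length $m$. On a finite set of inputs, $\epsilon$ and $H$ as in (a) always exist. There, $O(1)$ word operations suffice for each of the following tasks:
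\begin{itemize}
\item truncating a number of modulus at most $2^{O(m)}$ to $O(m)$ binary places;
\item multiplying such a truncated number exactly by any other number;
\item extracting a block of consecutive binary digits from an integer in $[0,2^m)$.
\end{itemize}
The proof of (a) delivers the base $2^\omega$ digits one after another. Accumulating them with other weights reverses their order.

\subsection{Localization and Piecewise Linear Interpolation}

A \emph{table} of format $(T,q)$ is a family of polynomials
\begin{equation}\label{eq:table}
P_t(y)=\sum_{\alpha\in\{0,\dots,q-1\}^d}a_{t,\alpha}y^\alpha,\qquad t\in\{0,\dots,T-1\}.
\end{equation}
Both $T$ and $q$ can be increased by adding zero coefficients.

\begin{lemma}\label{lem:loc}
On $[-2,2]^d$, the function \eqref{eq:v} is a sum of $O(1)$ terms $w_1\cdots w_{d+3}\,P_t(y)$ with the following properties.
\begin{itemize}
\item[(a)] $P$ is a table of format $(T,q)$, with $T\le Ck^{1+(\delta-1)d}$ and coefficients bounded by $2^{Ck}$.
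\item[(b)] The map $x\mapsto(w,t,y)$ is a ReLU NN. It consists of $O(1)$ word operations of length $O(\log k)$, and of $O(1)$ layers with $O(k)$ neurons and parameters.
\item[(c)] All $w_i$ lie in $[0,1]$. Where their product is nonzero, $t\in\{0,\dots,T-1\}$ and $y\in[0,1/2]^d$. Elsewhere the term is understood to be zero.
\end{itemize}
\end{lemma}

\begin{proof}
Each $\zeta u_c\varphi_c$ is such a term, with a constant table. Group the other summands by $c$, by $j\bmod4$, and by $\sigma=z\bmod4$. Within a group the supports of the $\chi_j$ are disjoint closed intervals. Hence there are trapezoidal functions $e_j$ which equal $1$ on the $j$th interval and $0$ on the others. Evaluate them at $|x-c|_\infty$, and compute
\[
X=\sum_j\chi_j,\qquad j^*=\sum_jje_j,\qquad \xi=\sum_je_j\,n2^j(x-c),
\]
using gates for $\xi$. As factors $w_i$ take $\zeta$, $\pi_c$, $X$ and $\Lambda(\xi_i-\sigma_i)$, $i=1,\dots,d$, clipped to $[0,1]$. Their product is the sum of the $\zeta\varphi_{c,j,z}$ in the group.

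Where this product is nonzero, exactly one summand is active. It has $j=j^*$ and $z_i=\sigma_i+4\lfloor(\xi_i-\sigma_i+1)/4\rfloor$, which Lem.~\ref{lem:word}(a) computes with $\epsilon=1/2$. Finally, $y$ and an enumeration $t$ of the $J(4n+1)^d$ pairs $(j,z)$ are affine in $(\xi,j,z)$.
\end{proof}

The next lemma passes from values on a grid to an $H^1$-conforming function. It uses the Kuhn triangulation of $\Z^d$, whose hat function at the origin is $\theta(\xi)=\rho(1-\max_i\rho(\xi_i)-\max_i\rho(-\xi_i))$, cf.\ \cite{Yar18}.

\begin{lemma}\label{lem:lift}
Let $2^{-m}\le h\le1$. Let $\Psi$ be a ReLU NN whose values on $h\Z^d\cap[-2,2]^d$ are integers of modulus at most $2^m$. On $[-1,1]^d$, the CPwL interpolant of these values on the Kuhn triangulation is realized by $4^d$ copies of $\Psi$ and $O(1)$ word operations of length $O(m)$.
\end{lemma}

\begin{proof}
Let $\xi=x/h$ and $\sigma\in\{0,1,2,3\}^d$. Compute $z$ from $\xi$ and $\sigma$ as in the preceding proof. If all $\Lambda(\xi_i-\sigma_i)$ are positive, $z$ is the point of $\sigma+4\Z^d$ nearest to $\xi$. Since $0\le\theta(\xi)\le\rho(1-|\xi_i|)$ for each $i$, we have for all $x\in[-1,1]^d$
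\[
\theta_\sigma:=\min\{\theta(\xi-z),\Lambda(\xi_1-\sigma_1),\dots,\Lambda(\xi_d-\sigma_d)\}
=\sum_{z'\in\sigma+4\Z^d}\theta(\xi-z').
\]
Apply the NN from Lem.~\ref{lem:word}(a) to $(\Psi(hz),\theta_\sigma)$, and clip its second output to $[-2^m\theta_\sigma,2^m\theta_\sigma]$. If $\theta_\sigma>0$, the result is $\Psi(hz)\theta(\xi-z)$. If $\theta_\sigma=0$, it is $0$, whatever the intermediate values were. Sum over $\sigma$.
\end{proof}

\section{NN Emulation of Tables of Polynomials}\label{sec:tables}

Let $T$ and $q$ be powers of two and let $N=Tq^d$. The table \eqref{eq:table} is a linear combination of the $N$ functions $\one[t=t']\,y^\alpha$. These are the entries of the Kronecker product of the $\log_2N$ pairs
\begin{equation}\label{eq:pairs}
(1-t_l,\,t_l),\quad 0\le l<\log_2T,\qquad\qquad (1,\,y_i^{2^l}),\quad 1\le i\le d,\quad 0\le l<\log_2q,
\end{equation}
where $t_l$ are the binary digits of $t$. There is one pair for each binary digit of the index $(t',\alpha)$. Both emulations come from grouping these pairs.

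\subsection{Exact Emulation at Logarithmic Depth}

\begin{proposition}\label{prop:shallow}
Let $N\ge4$. There is a mixed NN which maps $(t,y)$ to $P_t(y)$ for all $t\in\{0,\dots,T-1\}$ and $y\in\R^d$, with $L=O(\log N)$, $U=O(\sqrt N)$ and $M=O(N)$.
\end{proposition}

\begin{proof}
Put $\lambda=\log_2N$. Digit extraction with $\omega=1$ and repeated squaring produce the pairs \eqref{eq:pairs} with depth $O(\lambda)$ and $O(\lambda^2)$ neurons and parameters.

Let $F$ be the Kronecker product of $\lceil\lambda/2\rceil$ of the pairs, and $G$ that of the others. Build both by attaching one pair at a time. Step $l$ has bounded depth and costs $O(2^l+\lambda)$, so all steps together cost $O(\sqrt N)$. Now $P_t(y)=F^\top\bA G$, where $\bA$ is the matrix of coefficients. The map $G\mapsto\bA G$ needs $O(N)$ weights and $O(\sqrt N)$ neurons. The inner product with $F$ needs $O(\sqrt N)$ exact products.
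\end{proof}

\subsection{Approximate Powers with Short Binary Expansions}

To evaluate many bilinear forms with one matrix, we need $F$ and $G$ to have only $O(K)$ binary places, where $2^{-K}$ is the working accuracy. Rounding their entries separately would cost a word operation each, which is too much. The next lemma avoids the rounding. From now on, $K$ is a power of $4$.

\begin{lemma}\label{lem:powers}
Let $1\le n\le K$. There are matrices $B_s(e)\in\R^{n_{s-1}\times n_s}$, for $1\le s\le2K$ and $e\in\{0,1\}$, with
\[
n_0=n,\qquad n_{2K}=1,\qquad n_s\le C\min\{n,K/(s+1)\}\log K,
\]
and with the following property. If $y\in[0,1)$ has binary digits $e_1,e_2,\dots$, then the entries of $\mu(y):=B_1(e_1)\cdots B_{2K}(e_{2K})\in\R^n$ satisfy
\begin{equation}\label{eq:mu}
\mu_i(y)\in2^{-14K}\N_0,\qquad 0\le y^i-\mu_i(y)\le2^{-K},\qquad 0\le i<n .
\end{equation}
\end{lemma}

\begin{proof}
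We select terms from a multinomial expansion in Step 1, bound the omitted terms in Step 2, and write the selected sum as a matrix product in Step 3.

\textbf{Step 1.} Write $S=2K=2^\lambda$ and $\tilde y=\sum_{s\le S}e_s2^{-s}$. With $0^0=1$,
\begin{equation}\label{eq:paths}
\tilde y^{\,i}=\sum_{i=i_0\ge i_1\ge\dots\ge i_S=0}\ \prod_{s=1}^S2^{-i_{s-1}}\binom{i_{s-1}}{i_s}e_s^{\,i_{s-1}-i_s}.
\end{equation}
Define the \emph{weight} of a path $(i_s)$ by $w=\sum_{s=0}^{S-1}i_s=\sum_{s=1}^Ss(i_{s-1}-i_s)$. Its term in \eqref{eq:paths} lies in $2^{-w}\N_0$. As the path is nonincreasing, Cauchy condensation gives
\[
w-i_0\le w^*\le2w,\qquad w^*:=\sum_{j=0}^{\lambda-1}2^ji_{2^j}.
\]
For $0\le s<S$ define the counter
\[
\gamma_s=\sum_{j\ge0:\ 2^j\le s}\big\lfloor\lambda\,2^ji_{2^j}/K\big\rfloor .
\]
We \emph{keep} a path if $\gamma_{S-1}\le12\lambda$, and let $\mu_i(y)$ be the sum of the terms of the kept paths. Since $\gamma_{S-1}\le\lambda w^*/K\le\gamma_{S-1}+\lambda$, every path with $w\le6K$ is kept, and every kept path has $w\le i_0+13K\le14K$. In particular, $\mu_i(y)\in2^{-14K}\N_0$.

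\textbf{Step 2.} The omitted terms are nonnegative and have $w>6K$. Multiply each by $2^{w/2-3K}\ge1$ and use the multinomial theorem. This bounds their sum by
\[
2^{-3K}\Big(\sum_{s\ge1}2^{-s/2}\Big)^i\le(3/8)^K .
\]
Moreover, $0\le y^i-\tilde y^{\,i}\le K4^{-K}$. For $K\ge4$ the two bounds add up to at most $2^{-K}$.

\textbf{Step 3.} A kept path satisfies $(s+1)i_s\le w\le14K$. For $0<s<S$, let the states at time $s$ be the pairs $(i,\gamma)\in\N_0^2$ with $i<n$, $i\le14K/(s+1)$ and $\gamma\le12\lambda$. At time $0$ the states are $(i,0)$, $i<n$. At time $S$ there is a single state, with $i=0$ and no counter. The numbers $n_s$ of states obey the stated bound.

The counter $\gamma_s$ is determined by $s$, $\gamma_{s-1}$ and $i_s$. Let the entry of $B_s(e)$ from $(i,\gamma)$ to $(i',\gamma')$ be $2^{-i}\binom i{i'}e^{i-i'}$ if $i'\le i$ and $\gamma'$ is the updated counter, and zero otherwise. For $s=S$, omit the condition on the counter. A path stays within the state sets if and only if it is kept. Hence the matrix product is $\mu(y)$.
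\end{proof}

\begin{corollary}\label{cor:powers}
Let $\omega\in\N$. On any finite set of inputs with $y\in[0,1)$, the maps $(y,a)\mapsto a\mu(y)$, $a\in\R$, and $(y,a)\mapsto a^\top\mu(y)$, $a\in\R^n$, are realized by ReLU NNs with
\begin{equation}\label{eq:mucost}
L=O(\lceil K/\omega\rceil),\qquad U=O(2^\omega K\log^2K),\qquad M=O(2^\omega nK\log^3K).
\end{equation}
If $n\ge\sqrt K$, then any single power $y^j$, $j<K$, is approximated at the same cost by a number in $[0,1]$, with error $O(K2^{-K})$.
\end{corollary}

\begin{proof}
Group the matrices according to the base $2^\omega$ digits of $\lfloor2^{2K}y\rfloor$. Process the groups from left to right for the second map. For the first map, reverse the digits and process the groups from right to left.

For each group, extract the next digit together with the indicators of its $2^\omega$ possible values. Apply all $2^\omega$ possible matrix products to the current vector, and select the correct result by gates. A group between times $s$ and $s'$ needs bounded depth, $O(2^\omega(n_s+n_{s'}))$ neurons and $O(2^\omega n_sn_{s'})$ parameters. Now use $\sum_sn_s\le CK\log^2K$ and $\max_sn_s\le Cn\log K$.

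For the last claim, write $j=j'+\sqrt Kj''$ with $j',j''<\sqrt K$. Compute $Y=\mu_1(y)\mu_{\sqrt K-1}(y)$ and then $\mu_{j'}(y)\mu_{j''}(Y)$. By \eqref{eq:mu}, the two multiplications are word operations of length $O(K)$, and the error is at most $(2+2\sqrt K)2^{-K}$.
\end{proof}

\subsection{ReLU Emulation with Prescribed Resources}

\begin{proposition}\label{prop:deep}
Fix $\delta\ge1$ and let $K$ be a sufficiently large power of $4$. Consider a table of format $(T,K)$ with $|a_{t,\alpha}|\le1$, where $T$ is a power of two and $K\le T\le K^{\delta d}$. Put $N=TK^d$. Let $W$ be a power of two with $K\le W\le\sqrt N$, let $R=N/W^2$, and let $\omega\in\N$.

For every finite set of inputs $(t,y)\in\{0,\dots,T-1\}\times[0,1)^d$, there is a ReLU NN which approximates $P_t(y)$ on this set with error at most $2^{-K/2}$, and which satisfies
\begin{align*}
L&\le CR\lceil K/\omega\rceil,\\
U&\le C\big(W+2^\omega R\lceil K/\omega\rceil+2^\omega(K+W/\sqrt K)\log^2K\big),\\
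M&\le C\big(W^2+2^\omega R\lceil K/\omega\rceil+2^\omega W\sqrt K\log^3K\big).
\end{align*}
\end{proposition}

\begin{proof}
Step 1 writes the table in terms of $R$ bilinear forms, and Step 2 packs these into one. Step 3 evaluates the packed form, and Step 4 unpacks the result. All word operations have length $O(K)$, and all intermediate quantities range over finite sets.

\textbf{Step 1.} Put $n=\min\{K,W/\sqrt K\}\ge\sqrt K$ and $Q=W/(n\sqrt K)$. Both are powers of two. Let $\tau$ and $\tau'$ be the two lowest base $\sqrt K$ digits of $t$.

Among the binary digits of the index $(t',\alpha)$, set aside the lowest $\log_2K$ digits of $t'$, and the lowest $\log_2n$ digits of $\alpha_1$ and of $\alpha_2$. There remain $\log_2(N/(Kn^2))=\log_2(Q^2R)$ digits. Write them in a row, in their natural order, and cut the row into pieces of lengths $\log_2Q$, $\log_2Q$ and $\log_2R$. Denote the Kronecker products of the corresponding pairs \eqref{eq:pairs} by $(f_\nu)_{\nu<Q}$, $(g_\nu)_{\nu<Q}$ and $(h_l)_{l<R}$. In each of these three vectors, the entries have the form
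\begin{equation}\label{eq:factor}
\one[\text{a fixed block of digits of $t$ has the value }\nu_0]\ \prod_{i=1}^d(y_i^{p_i})^{\nu_i}.
\end{equation}
Here the $p_i<K$ are fixed, $(\nu_0,\dots,\nu_d)$ runs through a box in $\N_0^{d+1}$ with corner $0$, and $p_i\nu_i<K$. Define $F,G\in[0,1]^W$, indexed by $\nu<Q$, $i<n$ and $\sigma<\sqrt K$, by
\[
F_{\nu,i,\sigma}=f_\nu\,y_2^i\,\one[\tau'=\sigma],\qquad
G_{\nu,i,\sigma}=g_\nu\,y_1^i\,\one[\tau=\sigma].
\]
Arranging the coefficients in $W\times W$ matrices $\bA_l$, we obtain $P_t(y)=\sum_{l<R}h_l\,F^\top\bA_lG$.

\textbf{Step 2.} By Cor.~\ref{cor:powers} and $O(1)$ word operations, any one of the $f_\nu,g_\nu$ is approximated at cost \eqref{eq:mucost} by a number $\tilde f_\nu$ or $\tilde g_\nu$ in $2^{-K}\Z\cap[0,1]$, with error $O(K2^{-K})$. Define $\tilde F,\tilde G$ with these numbers, and with $\mu_i(y_2),\mu_i(y_1)$ in place of $y_2^i,y_1^i$. Round $\bA_l$ to $\tilde\bA_l$ with entries in $2^{-K}\Z\cap[-1,1]$. By \eqref{eq:mu},
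\[
z_l:=\tilde F^\top\tilde\bA_l\tilde G\in2^{-31K}\Z,\qquad |z_l|\le W^2<2^{K-1}.
\]
Thus $Z_l:=2^{31K}(z_l+2^{K-1})$ is an integer in $[0,2^{32K})$. Put
\[
\bA=\sum_{l<R}2^{32Kl}\tilde\bA_l,\qquad Z=\sum_{l<R}2^{32Kl}Z_l .
\]
Then $Z$ is a fixed affine function of $\tilde F^\top\bA\tilde G$, and the $Z_l$ are its digits in base $2^{32K}$.

\textbf{Step 3.} We compute $\tilde F^\top\bA\tilde G$ in four stages.
\begin{enumerate}
\item In $Q$ parallel subnetworks, compute $\tilde g_\nu$ and then $\tilde g_\nu\mu(y_1)$.
\item Gate with the indicators $\one[\tau=\sigma]$ to obtain $\tilde G$, and apply $\bA$ as a weight matrix.
\item Gate the result with $\one[\tau'=\sigma]$ and sum over $\sigma$. This leaves $Q$ vectors $a_\nu\in\R^n$.
\item In $Q$ parallel subnetworks, compute $a_\nu^\top\mu(y_2)$, then $\tilde f_\nu$, and then their product. Sum over $\nu$.
\end{enumerate}
Given $\tilde f_\nu$ and $\tilde g_\nu$, all these operations are exact. Apart from the word operations for $\tau$ and $\tau'$, stages 2 and 3 have bounded depth, $O(W)$ neurons and $O(W^2)$ parameters. Stages 1 and 4 have the depth in \eqref{eq:mucost}, and $O(Q)$ times its neuron count and size. Since $QK=\max\{K,W/\sqrt K\}$ and $QnK=W\sqrt K$, this is within the claimed bounds.

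\textbf{Step 4.} Compute approximations of $y_1^{p_1},\dots,y_d^{p_d}$ in $2^{-K}\Z\cap[0,1]$ by Cor.~\ref{cor:powers}, where the $p_i$ belong to the vector $(h_l)$. For $l=R-1,\dots,0$, extract $Z_l$ as the integer part of $2^{-32Kl}$ times the current remainder of $Z$, and subtract $2^{32Kl}Z_l$. This is one word operation for each $l$.

We may label the $h_l$ so that $(\nu_0,\dots,\nu_d)$ in \eqref{eq:factor} increases lexicographically during this loop. In each pass, every $\nu_i$ then stays fixed, increases by one, or returns to zero. Hence $O(1)$ word operations update truncated approximations of the $d$ powers in \eqref{eq:factor}, form an approximation $\tilde h_l\in[0,1]$ of $h_l$, and add $\tilde h_lz_l$ to an accumulator. Only $O(1)$ numbers are carried along. So the loop has $O(R\lceil K/\omega\rceil)$ layers, each of cost $O(2^\omega)$.

Each power is updated fewer than $K$ times between resets, so $|h_l-\tilde h_l|\le CK^22^{-K}$. The table has $N$ terms, all of whose factors lie in $[-1,1]$. The total error is therefore at most $CNK^22^{-K}\le2^{-K/2}$.
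\end{proof}

\section{Optimal NN Approximation of Weighted Gevrey Functions}\label{sec:main}

\subsection{Expression Rates}

Recall that $E=L\log_2(1+U/L)$. This quantity increases with $L$ and with $U$, and $E\le2U$.

\begin{theorem}\label{thm:upper}
Let $\D\subset\R^d$, $d\ge2$, and $\cS$ be as in Sect.~\ref{sec:reg}. Let $\beta<-1$, $\delta>0$ and $u\in\G$. There are $b,C,L_0>0$ such that the following hold.
\begin{itemize}
\item[(i)] For every $k\ge2$ there is a mixed NN $\Phi$ with $\|u-\Phi\|_{H^1(\D)}\le C2^{-k}$ and
\[
L\le C\log k,\qquad M\le CN_\delta(k),\qquad U\le C\sqrt{N_\delta(k)} .
\]
\item[(ii)] Let $\delta\ge1$ and $L_0\le L\le U\le M\le U^2$. There is a ReLU NN $\Phi$ with depth at most $L$, at most $U$ neurons and size at most $M$, such that
\[
\|u-\Phi\|_{H^1(\D)}\le C\exp\big(-b\min\{E,(ME)^{1/(2+\delta d)}\}\big).
\]
For $L=U$ this bound is $C\exp(-b(MU)^{1/(2+\delta d)})$. If also $M=U^2$, it is $C\exp(-bU^{3/(2+\delta d)})$.
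\end{itemize}
In both parts, $u|_{\partial\D}=0$ implies $\Phi|_{\partial\D}=0$.
\end{theorem}

\begin{proof}
Step 1 proves (i). Step 2 constructs the NN for (ii), and Step 3 bounds its cost.

\textbf{Step 1.} We realize the function $v$ from Prop.~\ref{prop:v} exactly. For $\delta\ge1$, use Lem.~\ref{lem:loc} with $\omega=1$. Enlarge $T$ and $q$ to powers of two, and apply Prop.~\ref{prop:shallow} with $N\le Ck^{1+\delta d}$. Then multiply exactly by $w_1\cdots w_{d+3}$. This gives zero wherever $(t,y)$ is not a valid input. The localization costs $O(k)$, and $k\le\sqrt{N_\delta(k)}$. For $\delta<1$, apply Prop.~\ref{prop:shallow} with $T=1$ and multiply by $\zeta$.

\textbf{Step 2.} It suffices to meet the three budgets up to a factor $C_*\ge1$, for all real $1\le L\le U\le M\le U^2$. Indeed, for $L\ge L_0:=C_*$ we can then use the budgets $L/C_*$, $U/C_*$ and $\max\{U/C_*,M/C_*^2\}$, which only changes $b$.

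Put $k=\min\{E,(ME)^{1/(2+\delta d)}\}$. We may assume that $k$ is large, since otherwise $\Phi=0$ will do. Let $v$ and $\eta$ be as in Prop.~\ref{prop:v}. The function $v$ is continuous on $[-2,2]^d$. Off a union of at most $k^C$ hyperplanes it is locally a polynomial, with derivatives up to order two bounded by $2^{Ck}$.

Let $v_h$ be any CPwL function on the Kuhn triangulation of width $h$ whose nodal values differ from those of $v$ by at most $h^2$. On simplices which miss the hyperplanes, the $W^{1,\infty}$ norm of $v-v_h$ is at most $2^{Ck}h$. On the others it is at most $2^{Ck}$, and their total volume is at most $k^Ch$. Hence $\|v-v_h\|_{H^1(\D)}\le2^{Ck}h^{1/2}$. Fix $h<\eta$, with $\log(1/h)\simeq k$, so that this is at most $2^{-k}$.

Let $K\simeq k$ be a power of $4$ with $K\ge q$. Divide the tables of Lem.~\ref{lem:loc} by their coefficient bound $2^{Ck}$. Enlarge them to format $(T,K)$, where $T\ge K$ is a power of two and $T\simeq k^{1+(\delta-1)d}$. Thus $N=TK^d\simeq k^{1+\delta d}$. On the finite grid $h\Z^d\cap[-2,2]^d$, evaluate the tables by Prop.~\ref{prop:deep}, with $W$ and $\omega$ chosen in Step 3. Multiply by the $w_i$, truncated to $K$ places, undo the scaling, and add the terms. Outputs at invalid $(t,y)$ are again multiplied by zero.

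The result $\tilde v$ satisfies $|\tilde v-v|\le2^{Ck-K/2}$ on the grid. This is less than $h^2/2$ if the ratio $K/k$ is large enough. One more word operation gives $\Psi=\lfloor h^{-2}\tilde v+1/2\rfloor$. On the grid, $|\Psi|\le2^{Ck}$, $|h^2\Psi-v|\le h^2$, and $\Psi=0$ wherever $v=0$.

Let $\Phi$ be $h^2$ times the interpolant from Lem.~\ref{lem:lift}. Then $\|u-\Phi\|_{H^1(\D)}\le C2^{-k}$. If $u|_{\partial\D}=0$, then $v$ vanishes at the vertices of all simplices meeting $\partial\D$, because $h<\eta$. Hence $\Phi|_{\partial\D}=0$.

\textbf{Step 3.} We have $K\le CE$ and $K^4\le KN\le CME$. Since $E\le2U$ and $U\le M\le U^2$, it follows that
\begin{equation}\label{eq:Kbounds}
K\le CM^{1/2},\qquad K\le CU^{3/4}.
\end{equation}
Let $W$ be the largest power of two not exceeding $\max\{K,\sqrt{\min\{M,N\}}\}$. Then $K\le W\le\sqrt N$ and $W\le C\sqrt M\le CU$. Also $R\le4\max\{1,N/M\}$, so $RK\le CE$. Choose
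\[
\vartheta=\frac1{4+\delta d},\qquad \omega=\lceil\vartheta\log_2(1+U/L)\rceil,
\qquad\text{so that}\quad 2^\omega\le4(U/L)^\vartheta .
\]
If $\omega\le K$, then $R\lceil K/\omega\rceil\le CE/\omega\le CL$. If $\omega>K$, then $M\ge U\ge2^{K-2}\ge N$, and $R\lceil K/\omega\rceil\le4$. In both cases the depth in Prop.~\ref{prop:deep} is $O(L)$, and $2^\omega R\lceil K/\omega\rceil\le CU\le CM$.

From $W^2\le N\le CK^{1+\delta d}$ we get $W/\sqrt K\le CW^{1-1/(1+\delta d)}$. With \eqref{eq:Kbounds}, the remaining terms in Prop.~\ref{prop:deep} satisfy
\begin{align*}
2^\omega(K+W/\sqrt K)\log^2K&\le CU^\vartheta\big(U^{3/4}+U^{1-1/(1+\delta d)}\big)\log^2U\le CU,\\
2^\omega W\sqrt K\log^3K&\le CM^{\vartheta+3/4}\log^3M\le CM .
\end{align*}
The NN $\Phi$ contains $O(1)$ table networks. Its other parts are $O(1)$ word operations of length $O(K)$ and $O(1)$ layers of cost $O(K)$, which obey the same bounds.
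\end{proof}

\subsection{Lower Bounds}

The following bounds hold for one fixed function, at every sufficiently high accuracy, and in the weaker $L^2$ norm. The parameters of the NNs are arbitrary real numbers. Put $E^*=\min\{U,L\log_2(1+U)\}$, so that $E\le2E^*$.

\begin{theorem}\label{thm:lower}
Let $\beta<-1$ and $\delta>0$. There are $u\in\G$ and $b,k_0>0$ with the following property. If $k\ge k_0$ and a mixed NN $\Phi$ of depth $L$ and size $M$ with $U$ neurons satisfies $\|u-\Phi\|_{L^2(\D)}\le2^{-k}$, then
\begin{equation}\label{eq:lowmixed}
M\big(k+\min\{U,L^2+L\log_2(1+U)\}\big)\ge b\,kN_\delta(k).
\end{equation}
If $\Phi$ is a ReLU NN, then moreover
\begin{equation}\label{eq:lowrelu}
E\ge bk,\qquad ME^*\ge b\,kN_\delta(k).
\end{equation}
\end{theorem}

\begin{proof}
Step 1 constructs test functions, and Step 2 counts the values which NNs can take. Step 3 chooses $u$ at random. Step 4 completes the ReLU case.

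\textbf{Step 1.} We claim that there are $A,C_0$ such that, for every large $k\in\N$, there are $N\simeq N_\delta(k)$ points $x_\nu$ and functions $\psi_\nu$ with
\begin{equation}\label{eq:test}
B(x_\nu,2^{-C_0k})\subset\D\setminus\cS,\qquad
\|\psi_\nu\|_A\le2^{C_0k},\qquad
|\det(\psi_\nu(x_{\nu'}))|\ge2^{-N}.
\end{equation}

For $\delta<1$, take a uniform grid with $n=\lceil k/\log k\rceil$ points per direction in a fixed closed cube in $\D\setminus\cS$, together with its Lagrange polynomials. Each of these is a product of fewer than $dn$ affine functions whose values and slopes on $\D$ are $O(n)$. All its derivatives are thus bounded by $(Cn)^{2dn}\le2^{Ck}$, and \eqref{eq:test} follows.

For $\delta\ge1$, fix $c\in\cS$ and an open cone $\Gamma$ with vertex $0$ such that $c+\Gamma$ lies in $\D\setminus\cS$ near $c$. Fix a closed cube $Y\subset\Gamma$. Let $n=\lceil k^\delta\rceil$ and $g(y)=|y|^2e^{-|y|^2}$. Choose $\lambda>1$ so large that $c+\lambda^{-j}Y\subset\D\setminus\cS$ for all $j\ge1$, and that $g(\lambda^jy)\le g(y')/2$ for all $y,y'\in Y$ and $j\in\Z\setminus\{0\}$. For $\nu=(j,y')$ with $1\le j\le k$ and $y'\in Y\cap n^{-1}\Z^d$, put
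\[
x_\nu=c+\lambda^{-j}y',\qquad
\psi_\nu(x)=\Big(\frac{g(y)}{g(y')}\Big)^k\prod_{i=1}^d\frac{\sin\pi n(y_i-y_i')}{\pi n(y_i-y_i')},\qquad
y=\lambda^j(x-c).
\]
The first condition in \eqref{eq:test} is clear. The matrix $(\psi_\nu(x_{\nu'}))$ has unit diagonal, and its other entries have modulus at most $2^{-k}$. Once $N2^{-k}\le1/2$, its eigenvalues have modulus at least $1/2$. This gives the third condition.

For the second, note that the entire extension of $g$ is bounded by $Ce^{-|y|^2/2}$ on the polydisc of radius $b(1+|y|)$ about $y\in\R^d$, if $b$ is small. Cauchy's estimate yields
\[
|\partial^\alpha g^k(y)|\le C^{k+|\alpha|}\alpha!\,(1+|y|)^{-|\alpha|}e^{-k|y|^2/2}.
\]
By Bernstein's inequality and $s^m\le m!\,e^s$, the derivatives of order $m$ of the product over $i$ are bounded by
\[
(\pi n)^m\le\Big(\frac{2\pi}{1+|y|}\Big)^m\big(k(1+|y|)\big)^{\delta m}
\le\Big(\frac{2\pi}{1+|y|}\Big)^m(m!)^\delta e^{\delta k(1+|y|)} .
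\]
Leibniz' rule now gives
$|\partial_x^\alpha\psi_\nu|\le C^{k+|\alpha|}(|\alpha|!)^\delta(\lambda^{-j}+|x-c|)^{-|\alpha|}$.
As $r(x)\le|x-c|$, we obtain $\|\psi_\nu\|_A\le C^k\lambda^{j|\beta|}\le2^{C_0k}$ for suitable $A$ and $C_0$.

\textbf{Step 2.} Let $\Theta=\min\{U,L^2+L\log_2(1+U)\}$ for mixed NNs, and $\Theta=E^*$ for ReLU NNs. Fix budgets with $1\le U\le M$ and $L\le U+1$. Fix also $N\le k^C$ input points and $H\le2^{Ck}$ thresholds. For each NN within the budgets, record which outputs exceed which thresholds. We claim that at most $2^{CM(k+\Theta)}$ patterns occur. The argument follows \cite{GJ,BMM}.

The layer widths, the activations and the positions of the nonzero parameters can be chosen in at most $2^{CM\log_2(1+U)}\le2^{CM\Theta}$ ways. Fix one choice. Given an input and the on/off states of the earlier neurons, each preactivation and the output are polynomials in the parameters. Their degree is at most $\Delta$, where $\Delta=2^L$ for mixed NNs and $\Delta=L$ for ReLU NNs. We use Warren's bound in the following form \cite[Thm.~8.3]{AB}: for $m$ polynomials $p_i$ of degree at most $\Delta$ in $M$ variables, the vector $(\one[p_i>0])_i$ takes at most $(Cm\Delta)^M$ values.

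Listing the polynomials for all $2^U$ states and all inputs gives $m\le N2^U(U+H)$, and so at most $2^{CM(k+U)}$ patterns. This proves the claim if $U\le k$ or $\Theta=U$.

Otherwise $N\le U^C$. Partition the parameter space layer by layer, according to the states at all $N$ inputs. Each hidden layer splits each part into at most $(CNU\Delta)^M$ parts, and the thresholds split each final part into at most $(CNH\Delta)^M$ parts. The product of these numbers is at most $2^{CM(k+\Theta)}$.

\textbf{Step 3.} We now display the dependence of $\psi_\nu$ on $k$. Let $\xi_{k,\nu}$ be independent and uniformly distributed on $[-1,1]$. Summing over all large $k$, put
\[
u=\sum_k2^{-(C_0+1)k}\sum_\nu\xi_{k,\nu}\psi_{k,\nu}.
\]
By \eqref{eq:test}, $\|u\|_A\le C$ for every outcome. Fix $k$ and let $\epsilon=2^{-(C_0+2)k}$. Conditioning on the other levels and using \eqref{eq:test}, we see that $(u(x_\nu))_\nu$ has a density bounded by $2^{(C_0+1)kN}$. It therefore lies in a given cube of side $3\epsilon$ with probability at most $(3\cdot2^{-k})^N$.

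By Lem.~\ref{lem:reg}(a), $|u(x_\nu)|\le2^{Ck}$. The same lemma gives a deterministic ball $B=B(0,2^{-C_1k})$ such that $x_\nu+B\subset\D$ and $|u(x_\nu+\tau)-u(x_\nu)|\le\epsilon/2$ for all $\nu$ and all $\tau\in B$.

Let $\mathcal F_k$ be the set of functions realized by NNs, of either type, with $M(k+\Theta)\le b_0kN$. For large $k$ it contains the affine functions, which can be written with two hidden neurons. After deleting neurons without outgoing weights, $\mathcal F_k$ is covered by at most $k^C$ budget classes as in Step 2, each with $M(k+\Theta)\le b_0kN$.

For $\tau\in B$, let $\mathcal E_\tau$ be the event that some $\Phi\in\mathcal F_k$ satisfies $|\Phi(x_\nu+\tau)-u(x_\nu)|<\epsilon$ for all $\nu$. This is an open condition on $(\tau,\xi)$, hence measurable. Apply Step 2 to the points $x_\nu+\tau$, with the multiples of $\epsilon$ of modulus at most $2^{Ck}$ as thresholds. On $\mathcal E_\tau$, the pattern of $\Phi$ confines $(u(x_\nu))_\nu$ to a cube of side $3\epsilon$. For small $b_0$ and large $k$ we get
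\[
\mathbb P(\mathcal E_\tau)\le k^C\,2^{Cb_0kN}(3\cdot2^{-k})^N\le2^{-k}.
\]

Suppose that $\|u-\Phi\|_{L^2(\D)}<2^{-C_2k}$ for some $\Phi\in\mathcal F_k$. Then
$\int_B\sum_\nu|(u-\Phi)(x_\nu+\tau)|^2\,d\tau\le N2^{-2C_2k}$.
If $C_2$ is large, Markov's inequality shows that $\mathcal E_\tau$ occurs for all $\tau$ in a set of measure at least $|B|/2$. By Fubini's theorem, this has probability at most $2^{1-k}$. By the Borel--Cantelli lemma, there is an outcome $u$ for which it happens for only finitely many $k$.

Fix this $u$. Since $N_\delta(k/C)\simeq N_\delta(k)$, rescaling $k$ shows that an error of at most $2^{-k}$ forces $M(k+\Theta)\ge b\,kN_\delta(k)$ for all large $k$. This proves \eqref{eq:lowmixed}.

\textbf{Step 4.} We use the standard count of linear pieces, cf.\ \cite{Yar17}. By Step 3, $u$ is not affine. So there are a direction $e$ and a cube in $\D\setminus\cS$, with an edge parallel to $e$, on which $|\partial_e^2u|\ge b$.

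On a line, a ReLU NN with layer widths $N_l$ has at most $\prod_l(N_l+1)\le(1+U/L)^L=2^E$ affine pieces. On a piece $I$ parallel to $e$ within the cube, the squared $L^2$ error is at least $b|I|^5$. Summing over the pieces and integrating over the lines gives $\|u-\Phi\|_{L^2}\ge b2^{-2E}$. Thus $k\le CE\le CE^*$ for large $k$. Together with Step 3 this gives \eqref{eq:lowrelu}.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $u$ be as in Thm.~\ref{thm:lower}, and consider NNs with error at most $2^{-k}$, where $k$ is large.
\begin{itemize}
\item[(a)] Mixed NNs with $L\le\sqrt k$ need $M\ge bN_\delta(k)$ and $U\ge b\sqrt{N_\delta(k)}$.
\item[(b)] For $\delta\ge1$, mixed NNs of any depth need $MU\ge bk^{2+\delta d}$ and $U\ge bk^{(2+\delta d)/3}$.
\item[(c)] Let $\delta\ge1$ and $\epsilon>0$. For budgets with $L\le U^{1-\epsilon}$ or $\epsilon U\le L\le U$, the rate in Thm.~\ref{thm:upper}(ii) is optimal for ReLU NNs, up to constants depending on $\epsilon$.
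\end{itemize}
\end{corollary}

\begin{proof}
We may assume $U\le M\le CU^2$. (a) If $M\le N_\delta(k)$, then $L^2+L\log_2(1+U)\le Ck$, and \eqref{eq:lowmixed} applies. (b) If $U\le k$, then \eqref{eq:lowmixed} gives $k^{2+\delta d}\le Ck^3$, which is false for large $k$. So $U>k$, and \eqref{eq:lowmixed} gives both claims. (c) In these ranges $E\simeq E^*$. Now use \eqref{eq:lowrelu}.
\end{proof}

\begin{remark}[The case $\delta<1$]\label{rem:small}
With $m=p^{1/\delta}$, the main theorem of \cite{OS} asserts depth $O(\log m)$, size $O(m^{1+\delta d})$ and error $C\Gamma(m)^{-b(1-\delta)}$. This error corresponds to $k\simeq m\log m$, and so to $N_\delta(k)\simeq m^d$. By Thm.~\ref{thm:upper}(i) and Cor.~\ref{cor:sharp}(a), the optimal size at this depth has order $m^d$, and the optimal number of neurons has order $m^{d/2}$. The asserted size is therefore improved for $\delta>1-1/d$, and is not attainable for $\delta<1-1/d$.
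\end{remark}

\section{Conclusions}\label{sec:concl}

For weighted Gevrey functions of order $\delta\ge1$ with point singularities, the accuracy attainable at unrestricted depth is governed by the product of size and neuron count. Accuracy $2^{-k}$ is reached when $MU\simeq k^{2+\delta d}$, and in general not earlier. ReLU$^2$ activations do not change this relation. They do reduce the smallest possible depth of NNs of size polynomial in $k$, from order $k/\log k$ to $O(\log k)$. At logarithmic depth the size obtained in \cite{OS} is optimal, and the optimal number of neurons is its square root.

The two constructions differ in their numerical properties. In Thm.~\ref{thm:upper}(i), the parameters which depend on $u$ are linear combinations of its Taylor coefficients and local means. In Thm.~\ref{thm:upper}(ii), the parameters depend discontinuously on $u$, and we have not bounded their magnitude. That part concerns expressivity in exact arithmetic.

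Some cases remain open. For ReLU NNs with $U/L\to\infty$ but $U/L=U^{o(1)}$, our bounds differ by the replacement of $E$ with $E^*$, which is at most a logarithmic factor. The analogous gap for H\"older classes is noted in \cite{Nag}. We have not determined the optimal rate for mixed NNs of intermediate depth, or at unrestricted depth for $\delta<1$ and $d\ge3$. Edge singularities are not covered.

{\small
\begin{thebibliography}{99}
\bibitem{AB} M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{ABMM} R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee. Understanding deep neural networks with rectified linear units. In \emph{ICLR}, 2018.
\bibitem{BHLM} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20, 2019.
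\bibitem{BMM} P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.}, 10, 1998.
\bibitem{DFS} J.-G. Dumas, L.~Fousse, and B.~Salvy. Simultaneous modular reduction and Kronecker substitution for small finite fields. arXiv:0809.0063, 2008.
\bibitem{FS} M.~Feischl and Ch.~Schwab. Exponential convergence in $H^1$ of $hp$-FEM for Gevrey regularity with isotropic singularities. \emph{Numer. Math.}, 144, 2020.
\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.}, 18, 1995.
\bibitem{Huy} D.~Huybrechs. On the algorithmic construction of deep ReLU networks. arXiv:2506.19104, 2025.
\bibitem{LSW} Y.~Lai, D.~Sun, and Y.~Wang. Approximation of analytic functions by ReLU neural networks with adjustable depth and width. arXiv:2607.10589, 2026.
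\bibitem{LSYZ} J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.}, 53, 2021.
\bibitem{MOPS} C.~Marcati, J.~A.~A. Opschoor, P.~C. Petersen, and Ch.~Schwab. Exponential ReLU neural network approximation rates for point and edge singularities. \emph{Found. Comput. Math.}, 23, 2023.
\bibitem{MB} J.~M. Melenk and I.~Babu\v{s}ka. The partition of unity finite element method: basic theory and applications. \emph{Comput. Methods Appl. Mech. Engrg.}, 139, 1996.
\bibitem{Nag} T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.
\bibitem{OPS} J.~A.~A. Opschoor, P.~C. Petersen, and Ch.~Schwab. Deep ReLU networks and high-order finite element methods. \emph{Anal. Appl.}, 18, 2020.
\bibitem{OS} J.~A.~A. Opschoor and Ch.~Schwab. Exponential expressivity of ReLU$^k$ neural networks on Gevrey classes with point singularities. arXiv:2403.02035, 2024.
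\bibitem{OSZ} J.~A.~A. Opschoor, Ch.~Schwab, and J.~Zech. Exponential ReLU DNN expression of holomorphic maps in high dimension. \emph{Constr. Approx.}, 55, 2022.
\bibitem{PS} M.~S. Paterson and L.~J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. \emph{SIAM J. Comput.}, 2, 1973.
\bibitem{Yar17} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.
\bibitem{Yar18} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In \emph{COLT}, 2018.
\bibitem{YZ} D.~Yarotsky and A.~Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. In \emph{NeurIPS}, 2020.
\end{thebibliography}
}

\end{document}
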